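# Relative Entropy and the Convergence of the Posterior and Empirical Distributions Given an Order-Independent Running Summary

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that all that is kept of a random sample is the exact value of a summary which ignores the order of the observations and can be updated one observation at a time. We show that in large samples every such summary acts as a set $\Lambda$ of linear constraints on the empirical distribution. The constraints concern those sample averages that the summary determines exactly. The sample space is any standard Borel space, and no lattice, smoothness or moment condition is placed on the summary.

Let the data be drawn independently from $q$ while the model asserts $p$, with $I(q,p)<\infty$. Then the relative entropy between the two laws of the summary is $nI(\Lambda,p)+o(n)$. Almost surely, the model's conditional law of the empirical distribution concentrates at the generalized minimum relative entropy distribution. We also treat priors on mutually equivalent distributions $p$ with $I(q,p)<\infty$. If the support is compact and its likelihood ratios satisfy a continuity condition, the posterior concentrates on the points closest to $\Lambda$. If the model is convex and the prior charges its nearly closest points, the empirical distribution is asymptotically a fixed reweighting of the unknown distribution.

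## 1 Introduction

Consider a decision maker who must draw inferences about a large sample from a report that summarizes it. The *principle of minimum relative entropy*, which descends from Jaynes [1957], tells the decision maker to express the report as constraints on expectations and to choose the closest distribution that meets them. Its probabilistic support is the *correspondence principle*, according to which conditioning gives the same answer in the limit. Ben-Tal, Brown and Smith [1988] proved a Bayesian form of this principle on a finite sample space. Their prior has support $\Omega$, and the report places the empirical distribution in a closed body $\Lambda$ disjoint from $\Omega$. Under uniqueness assumptions, the posterior and empirical distributions converge to the pair $p^*\in\Omega$, $\nu^*\in\Lambda$ of least relative entropy.

In that theorem, as in those of Vasicek [1980] and Csiszár [1984], the constraint set is handed to the decision maker. An actual report is usually the value of a statistic. Why it should be read as a list of expectation constraints, and as which list, is a separate question (see Uffink [1996]). Even a sum may disclose much more than a mean. If the outcomes are $0$, $1$ and $\sqrt2$, it discloses the whole empirical distribution.

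Conditioning on an exact sum has been studied through local limit theorems, under lattice or density assumptions (Zabell [1980], Van Campenhout and Cover [1981], Diaconis and Freedman [1988], and Broniatowski and Caron [2014]). For semigroup-valued statistics, the theory of extremal families describes the exchangeable laws for which the statistic is sufficient (Ressel [1985], Lauritzen [1988], and Diaconis and Freedman [1990]). The generalized exponential families that appear below come from that theory. Our question is whether data from outside such a family lead to a limit, and to which one. On the Bayesian side, conflict between model and data is well understood when the whole sample is seen (Berk [1966], Ganesh and O'Connell [1999], and Kleijn and van der Vaart [2006]). Polson and Zantedeschi [2025] treat moment windows on a finite sample space. Frazier, Robert and Rousseau [2020] treat summaries matched up to a tolerance. Their concentration theorem needs a tolerance at least as large as the conflict, and so excludes exact conditioning.

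We prove a correspondence principle for exact conditioning on any summary that is symmetric and recursively updatable. The data are independent with a common distribution $q$, which need not belong to the model but must have finite relative entropy with respect to it. The set $\Lambda$ is not assumed. It is derived from the summary, and it is always given by linear constraints. Local limit theorems are unavailable in this generality, and we replace them by an argument that shuffles independent blocks of observations.

Section 2 sets out the model. Section 3 contains the central result, Theorem 3.3, which evaluates the exponential rate of the likelihood ratio of the summary. Section 4 establishes the properties of the minimizers needed for the convergence theorems of section 5. Theorem 5.2 gives the large deviations of the posterior for a compact support with suitably continuous likelihood ratios. When the closest point is unique, Theorem 5.3 gives the limit of the empirical distribution. Theorem 5.4 replaces compactness and continuity by convexity and a prior mass condition. For a known model distribution, Theorem 5.5 shows that $\Lambda$ also governs the large deviations of bounded sample averages. Section 6 applies the results to sums, including one with a singular law, and shows that symmetry, updating and finite relative entropy cannot simply be dropped.

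## 2 The Probability Model

Let $(E,\mathcal A)$ be a standard Borel space with a probability measure $\mu$. Let $S$ be the set of probability measures having the same null sets as $\mu$, with the total variation metric. We identify $p\in S$ with its $\mu$-density, chosen jointly measurable in $(p,x)$. The prior $\mathcal P$ is a Borel probability measure on a set $\Omega\subset S$. In the decision maker's model, $P$ has law $\mathcal P$ and, given $P$, the variables $X_1,X_2,\ldots$ are independent with law $P$. We write $\Pr$ and $\mathbb E$ for probability and expectation in this model. The *empirical distribution* is $V^n=n^{-1}\sum_{i\le n}\delta_{X_i}$.

A *running summary* is a sequence of measurable maps $T_n$ from $E^n$ into arbitrary measurable spaces, such that

**S1** $T_n(x_1,\ldots,x_n)$ is unchanged by permutations of its arguments, and

**S2** $T_{n+1}(x_1,\ldots,x_{n+1})=\phi_n(T_n(x_1,\ldots,x_n),x_{n+1})$ for some measurable $\phi_n$.

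Examples are the sum, the product, the maximum, the set of distinct values, and $V^n$ itself. More generally, one may add up any statistic with values in a measurable commutative semigroup. A running summary is fixed throughout, and $\mathcal F_n$ is the $\sigma$-field on $E^n$ generated by $T_n$.

The actual data $Y_1,Y_2,\ldots$ are independent with a law $q\ll\mu$. The phrase "almost surely" always refers to these data. By $\Pr(\,\cdot\mid T_n)$ we mean the model's conditional probability given $T_n(X_1,\ldots,X_n)$, evaluated at the reported value $T_n(Y_1,\ldots,Y_n)$. Since $q\ll\mu$, it is almost surely independent of the version used. The *posterior distribution* is
$$\mathcal P^n(B)=\Pr(P\in B\mid T_n).$$

For a measurable $h:E\to[-\infty,\infty)$, put $\Sigma_nh(x)=h(x_1)+\cdots+h(x_n)$. Call $h$ *additive* if, for every $n$, the function $\Sigma_nh$ agrees $\mu^{\otimes n}$-a.e. with an $\mathcal F_n$-measurable function. Thus $h$ is additive when its sample average can be read off from the summary. The value $-\infty$ allows for information about support, such as a maximum provides. The additive functions form a convex cone $\mathcal H$ that contains the constants and is closed under a.e. convergence in $[-\infty,\infty)$. Define
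$$\Lambda=\Big\{v\ll\mu:\ \int h\,dv=\int h\,dq\ \text{ for all }h\in\mathcal H\text{ with }h^+\in L^1(v)\cap L^1(q)\Big\},$$
where $v$ ranges over probability measures. This set is convex and contains $q$.

Finally, $I(v,p)=\int\log(dv/dp)\,dv$ is the relative entropy, taken to be $+\infty$ unless $v\ll p$. A set in place of either argument denotes the infimum over that set. The standard properties of $I$ that we use are listed in Appendix I. The report conflicts with the prior when $I(\Lambda,\Omega)>0$, although our results do not require this.

## 3 Large-Deviation Results for the Summary

In this section $p\in S$ is fixed and $I(q,p)<\infty$. Let $L_n$ be the $\mathcal F_n$-measurable density of $q^{\otimes n}$ with respect to $p^{\otimes n}$ on $\mathcal F_n$. The relative entropy between the two laws of $T_n$ is
$$D_n=\int\log L_n\,dq^{\otimes n}\le nI(q,p).$$
Its rate of growth is found in Theorem 3.3, after two lemmas. The first says that the summaries of separate blocks can be merged. It is a measure-theoretic form of an observation familiar for symmetric streaming algorithms (Feldman et al. [2010]).

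**Lemma 3.1** *If $n=n_1+\cdots+n_j$, every $\mathcal F_n$-measurable function agrees $\mu^{\otimes n}$-a.e. with an $\mathcal F_{n_1}\otimes\cdots\otimes\mathcal F_{n_j}$-measurable function.*

**Proof:** By S2 and induction,
$$\mathcal F_n\subset\mathcal F_k\otimes\mathcal A^{\otimes(n-k)},\qquad k\le n.\tag{1}$$
By S1 the same holds with any block of coordinates in place of the first $k$. Let $\Pi_i$ be conditional expectation under $\mu^{\otimes n}$, given the summary of the $i$th block and all coordinates outside that block. Every bounded $\mathcal F_n$-measurable function is fixed by each $\Pi_i$. The operator $\Pi_1\cdots\Pi_j$ is conditional expectation given $\mathcal F_{n_1}\otimes\cdots\otimes\mathcal F_{n_j}$, as one checks on products of functions of the separate blocks. This proves the lemma for bounded functions, and truncation gives the general case. ∎

For a law $R$ on $E^k$, let $\bar R$ be the average of its $k$ one-dimensional marginals. By Appendix I(a) and (c),
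$$I(\bar R,p)\le I(R,p^{\otimes k})/k.\tag{2}$$
The next lemma shows that the gap in (2) disappears when many independent copies of $R$ are shuffled together.

**Lemma 3.2** *Let $I(R,p^{\otimes k})<\infty$. Let $R^{[j]}$ be obtained from $R^{\otimes j}$ by a uniformly random permutation of its $kj$ coordinates. Then*
$$\lim_{j\to\infty}\frac1{kj}I(R^{[j]},p^{\otimes kj})=I(\bar R,p).$$

**Proof:** Every marginal of $R^{[j]}$ is $\bar R$, so (2) gives the lower bound.

For the upper bound let $\epsilon>0$. Take an increasing sequence of finite partitions generating $\mathcal A$. By Appendix I(b), one of them, say $\pi$ with $m$ cells, satisfies $I(R,R')\le\epsilon$, where $dR'/dp^{\otimes k}$ is the conditional expectation of $dR/dp^{\otimes k}$ given the product partition $\pi^k$. Cells that are $p$-null may be ignored. A subscript $\pi$ will denote the induced law of the cell labels.

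Put $n=kj$, $A=R^{[j]}$ and $A'=(R')^{[j]}$. The laws $A$ and $A'$ agree on $\pi^n$, and $dA'/dp^{\otimes n}$ is constant on the cells of $\pi^n$. The chain rule and data processing therefore give
$$I(A,p^{\otimes n})=I(A,A')+I(A_\pi,p_\pi^{\otimes n})\le j\epsilon+I(A_\pi,p_\pi^{\otimes n}).$$

Let $y$ be a string of labels with frequency vector $w$, and let $N(w)$ be the number of strings with that frequency vector. Since $A_\pi$ is exchangeable, Appendix I(e) gives
$$A_\pi(y)\le 1/N(w)\le(n+1)^m w^{\otimes n}(y)=(n+1)^m e^{nI(w,p_\pi)}p_\pi^{\otimes n}(y).$$
Hence
$$I(A_\pi,p_\pi^{\otimes n})\le m\log(n+1)+n\int I(w,p_\pi)\,dA.$$
Shuffling does not change $w$. So $w$ is distributed as the average of $j$ independent, identically distributed frequency vectors with mean $\bar R_\pi$. As $I(\cdot,p_\pi)$ is bounded and continuous, the last integral tends to $I(\bar R_\pi,p_\pi)\le I(\bar R,p)$. The upper limit in the lemma is thus at most $I(\bar R,p)+\epsilon/k$. ∎

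**Theorem 3.3 (Reduction to Linear Constraints)** *Let $p\in S$ and $I(q,p)<\infty$. There is a function $h_p\in\mathcal H\cap L^1(q)$ with $\int e^{h_p}dp=1$ such that*
$$\lim_{n\to\infty}\frac{D_n}{n}=I(\Lambda,p)=\max\Big\{\int h\,dq:\ h\in\mathcal H,\ \int e^h\,dp\le1\Big\}=\int h_p\,dq.\tag{3}$$
*Moreover, almost surely,*
$$\frac1n\log L_n(Y_1,\ldots,Y_n)\longrightarrow I(\Lambda,p).\tag{4}$$

**Proof:** *Step 1: the rate is an infimum over single observations.* Call a law $R$ on $E^n$ *admissible* if $I(R,p^{\otimes n})<\infty$ and $R$ agrees with $q^{\otimes n}$ on $\mathcal F_n$. By data processing, every admissible $R$ satisfies
$$D_n\le I(R,p^{\otimes n}).\tag{5}$$
The law $R_n=L_np^{\otimes n}$ is admissible and exchangeable, and it gives equality in (5). Let $r_n$ be its one-dimensional marginal.

Mixtures of two admissible laws of the same length are admissible. So are shuffles of admissible laws, by S1, and products of admissible laws, by Lemma 3.1. Applying (5) to $R_n\otimes R_l$ gives $D_{n+l}\le D_n+D_l$. Hence $d=\lim D_n/n=\inf D_n/n$ exists.

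Let $\Gamma$ be the set of all $\bar R$, where $R$ is admissible of any length. If $R$ and $Q$ are admissible of lengths $n$ and $l$, then $tR^{\otimes l}+(1-t)Q^{\otimes n}$ is admissible for $0\le t\le 1$. Thus $\Gamma$ is convex. For $h\in\mathcal H$, the function $\Sigma_nh$ has the same law under an admissible $R$ as under $q^{\otimes n}$. Taking expectations shows that $\Gamma\subset\Lambda$.

Applying (5) to $R^{[j]}$ and using Lemma 3.2, we get $d\le I(\bar R,p)$ for every admissible $R$. On the other hand, $I(r_n,p)\le D_n/n$ by (2). Therefore
$$d=I(\Gamma,p)=\lim_{n\to\infty}I(r_n,p).$$

*Step 2: the minimizer has an additive log density.* By Appendix I(f), there is a probability measure $\nu$ with
$$I(r,p)\ge I(r,\nu)+d\quad\text{for all }r\in\Gamma.$$
Then $r_n\to\nu$ in total variation, so $\nu\ll p$. Put $h_p=\log(d\nu/dp)$. Both $I(r_n,p)$ and $I(r_n,\nu)$ are finite. Hence $h_p\in L^1(r_n)$ and
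$$\int h_p\,dr_n=I(r_n,p)-I(r_n,\nu)\ge d.\tag{6}$$
In particular $R_n\ll\nu^{\otimes n}$, and
$$I(R_n,\nu^{\otimes n})=D_n-n\int h_p\,dr_n\le D_n-nd=o(n).$$
Fix $k$, and let $R_{n,k}$ be the marginal of $R_n$ on the first $k$ coordinates. As in Csiszár [1984], exchangeability and Appendix I(c) give
$$\lfloor n/k\rfloor\, I(R_{n,k},\nu^{\otimes k})\le I(R_n,\nu^{\otimes n})=o(n).$$
By Pinsker's inequality, the $p^{\otimes k}$-density of $R_{n,k}$ converges in $L^1(p^{\otimes k})$ to $\exp(\Sigma_kh_p)$. That density is
$$\int L_n(x_1,\ldots,x_k,z)\,p^{\otimes(n-k)}(dz),$$
which is $\mathcal F_k$-measurable by (1) and Fubini's theorem. The limit therefore agrees a.e. with an $\mathcal F_k$-measurable function. Since $k$ was arbitrary, $h_p\in\mathcal H$.

*Step 3: proof of (3).* Let $h\in\mathcal H$ with $\int e^hdp\le1$, and let $v\in\Lambda$ with $I(v,p)<\infty$. By Appendix I(d), $h^+$ is integrable for both $v$ and $q$, and
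$$\int h\,dq=\int h\,dv\le I(v,p).\tag{7}$$
Taking $h=h_p$ and $v=r_n$, and using (6), we see that $h_p\in L^1(q)$ and $\int h_p\,dq\ge d$. Thus
$$d\le\int h_p\,dq\le\sup\Big\{\int h\,dq:\ h\in\mathcal H,\ \int e^hdp\le1\Big\}\le I(\Lambda,p)\le I(\Gamma,p)=d.$$

*Step 4: proof of (4).* We use a sandwich argument in the manner of Algoet and Cover [1988]. If nonnegative variables $Z_n$ have expectations at most $b_n$, then Markov's inequality and the Borel–Cantelli lemma give
$$Z_n\le n^2b_n\quad\text{for all large }n,\text{ almost surely.}\tag{8}$$
Because $h_p$ is additive,
$$\int \frac{e^{\Sigma_nh_p}}{L_n}\,dq^{\otimes n}=\int_{\{L_n>0\}}e^{\Sigma_nh_p}\,dp^{\otimes n}\le1.$$
By (8) and the strong law, $\liminf n^{-1}\log L_n\ge\int h_p\,dq=d$ almost surely.

Now fix $k$. Divide the $n$ coordinates into $\lfloor n/k\rfloor$ consecutive blocks of length $k$, followed by fewer than $k$ blocks of length one. Let $M_n$ be the product of the functions $L_k$ and $L_1$ on these blocks. It is the density of $q^{\otimes n}$ with respect to $p^{\otimes n}$ on the product of the block $\sigma$-fields. By Lemma 3.1,
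$$\int \frac{L_n}{M_n}\,dq^{\otimes n}=\int_{\{M_n>0\}}L_n\,dp^{\otimes n}\le1.$$
The functions $\log L_k$ and $\log L_1$ are integrable under the law of the data, so $n^{-1}\log M_n\to D_k/k$ almost surely. By (8), $\limsup n^{-1}\log L_n\le D_k/k$. Letting $k\to\infty$ completes the proof. ∎

Theorem 3.3 says that a running summary can separate $q$ from $p$ at a positive exponential rate only by determining exactly some sample average that does so. One such average, that of $h_p$, already achieves the full rate. Everything else in the summary contributes $o(n)$ to the log likelihood ratio.

## 4 Uniqueness, Continuity and Duality for the Minimizers

For $p\in S$ with $I(q,p)<\infty$, write
$$\nu(p)=e^{h_p}p.$$
We first identify $\nu(p)$ as the distribution selected by the principle of minimum relative entropy.

**Lemma 4.1** *The maximizer in (3) is unique up to $\mu$-null sets. For every $v\in\Lambda$ with $I(v,p)<\infty$,*
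$$I(v,p)=I(v,\nu(p))+I(\Lambda,p).$$
*Consequently every sequence in $\Lambda$ that minimizes $I(\cdot,p)$ converges to $\nu(p)$ in total variation.*

**Proof:** Let $h$ be a maximizer, and put $c=\int e^{(h+h_p)/2}dp>0$. By the Cauchy–Schwarz inequality, $c<1$ unless $h=h_p$ a.e. If $c<1$, the function $(h+h_p)/2-\log c$ is feasible in (3) and exceeds the maximum, which is impossible.

For the identity, (7) gives $\int h_p\,dv=I(\Lambda,p)$, and $I(v,\nu(p))=I(v,p)-\int h_p\,dv$. The last assertion follows from Pinsker's inequality. ∎

Thus $\nu(p)$ is the *generalized I-projection* of $p$ on $\Lambda$ in the sense of Csiszár [1984]. It is the closest point of $\Lambda$ whenever a closest point exists.

To let $p$ vary we introduce two conditions.

**A1** $\Omega$ is compact and is the support of $\mathcal P$, and $I(q,p)<\infty$ for all $p\in\Omega$.

**A2** For each $p\in\Omega$ and each real $s$, $\int(p'/p)^s\,dp\to1$ as $p'\to p$ in $\Omega$.

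Neither condition involves the summary. Both hold for a prior whose support is a compact subset of the open simplex, which is the setting of Ben-Tal, Brown and Smith [1988]. Condition A2 also holds for compact subsets of the interior of the natural parameter space of an exponential family. It holds as well for compact families of translates of a positive density with Lipschitz logarithm.

For $0<t<1$ put
$$\rho_t(p',p)=(1-t)\log\int(p'/p)^{1/(1-t)}\,dp.$$
Under A2, both $\rho_t(p',p)$ and $\rho_t(p,p')$ tend to $0$ as $p'\to p$. Hölder's inequality gives, for measurable $A\subset E^n$,
$$\int_A e^{t\Sigma_nh_p}\,d(p')^{\otimes n}\le\big(\nu(p)^{\otimes n}(A)\big)^t\,e^{n\rho_t(p',p)}.\tag{9}$$

**Lemma 4.2** *Under A1 and A2, the function $p\mapsto I(\Lambda,p)$ is continuous on $\Omega$.*

**Proof:** By (9) with $n=1$ and $A=E$, the function $th_p-\rho_t(p',p)$ is feasible in (3) for $p'$. Hence
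$$I(\Lambda,p')\ge tI(\Lambda,p)-\rho_t(p',p).$$
The same inequality holds with $p$ and $p'$ interchanged. Let $p'\to p$ and then $t\to1$. ∎

For convex $\Omega$ no continuity is needed, because one additive function serves for all of $\Omega$. The next lemma is a counterpart of Lemma 4.1 of Ben-Tal, Brown and Smith [1988], by which all closest pairs share one likelihood ratio. When $T_n=V^n$, the function $e^{h^*}$ below is the numeraire of Larsson, Ramdas and Ruf [2025]. The limiting step of the proof adapts a convexity device of Delbaen and Schachermayer [1994].

**Lemma 4.3** *Let $\Omega\subset S$ be nonempty and convex, with $I(q,p)<\infty$ for all $p\in\Omega$. There is $h^*\in\mathcal H$ such that*
$$\int h^*\,dq=I(\Lambda,\Omega)\quad\text{and}\quad\int e^{h^*}dp\le1\ \text{ for all }p\in\Omega.$$

**Proof:** Write $I^*=I(\Lambda,\Omega)$, and let $p_1,p_2,\ldots$ be dense in $\Omega$. Consider the decreasing convex sets
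$$C_k=\Big\{h\in\mathcal H:\ \int e^hdp_i\le1\text{ for }i\le k,\ \ \int h\,dq\ge I^*-1/k\Big\}.$$

We first show that $C_k$ is nonempty. Let $K$ be the set of $z\in R^k$ for which some $h\in\mathcal H\cap L^1(q)$ satisfies
$$z_i\le\int h\,dq+1-\int e^hdp_i,\qquad i=1,\ldots,k.$$
This set is convex, contains $0$, and is closed under decreasing any coordinate. Let $\sigma(w)=\sup_{z\in K}w\cdot z$. If $w$ is a strictly positive probability vector and $p=\sum w_ip_i$, then the choice $h=h_p$ and Appendix I(d) give
$$I^*\le\sigma(w)\le I(q,p)<\infty.$$
For any probability vector $w$, and with $u$ the uniform vector, convexity of $\sigma$ now gives
$$I^*\le\sigma((1-\delta)w+\delta u)\le(1-\delta)\sigma(w)+\delta\sigma(u),\qquad 0<\delta<1.$$
Letting $\delta\to0$ shows that $\sigma(w)\ge I^*$. By the separation theorem, $(I^*,\ldots,I^*)$ lies in the closure of $K$. So some $h\in\mathcal H\cap L^1(q)$ has $\int h\,dq+1-c\ge I^*-1/k$, where $c=\max_{i\le k}\int e^hdp_i$. Since $\log c\le c-1$, we have $h-\log c\in C_k$.

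The numbers $a_k=\inf_{h\in C_k}\int e^hdp_1$ increase and are at most $1$. Choose $h_k\in C_k$ with $\int e^{h_k}dp_1\le a_k+1/k$. For $l\ge k$ we have $(h_k+h_l)/2\in C_k$, and so
$$\int\big(e^{h_k/2}-e^{h_l/2}\big)^2dp_1\le a_l-a_k+2/k.$$
Thus $e^{h_k/2}$ is Cauchy in $L^2(p_1)$. It follows that $e^{h_k}$ converges in $L^1(p_1)$, and a.e. along a subsequence, to a function $e^{h^*}$ with $h^*\in\mathcal H$. Fatou's lemma gives $\int e^{h^*}dp_i\le1$ for every $i$. A second application, along a.e. convergent sequences of densities, extends this to every $p\in\Omega$. Hence $\int h^*dq\le I^*$ by (3).

Finally, let $g=dq/dp_1$. The functions $e^{h_k}+g\log g-g-gh_k$ are nonnegative, with the convention $0\cdot(-\infty)=0$. Applying Fatou's lemma to them under $p_1$ gives $\int h^*dq\ge I^*$. ∎

## 5 Convergence of the Posterior and Empirical Distributions

Let $\kappa_n(y,dx)$ be a regular conditional distribution of $\mu^{\otimes n}$ given $\mathcal F_n$. For a $\mu$-density $v$, put $\ell_n(v,y)=\int\prod_i v(x_i)\,\kappa_n(y,dx)$. This is the density of $v^{\otimes n}$ on $\mathcal F_n$, so the likelihood ratio of section 3 is $L_n=\ell_n(q,\cdot)/\ell_n(p,\cdot)$. Write $Y=(Y_1,\ldots,Y_n)$, and for measurable $B\subset\Omega\times E^n$ define
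$$W_n(B)=\frac1{\ell_n(q,Y)}\int_\Omega\int_{E^n}1_B(p,x)\prod_{i=1}^n p(x_i)\,\kappa_n(Y,dx)\,\mathcal P(dp).$$
We abbreviate $W_n(G\times E^n)$ to $W_n(G)$. Bayes' rule then reads
$$\Pr(B\mid T_n)=W_n(B)/W_n(\Omega).\tag{10}$$
Following the method of Schwartz [1965], we bound the denominator and the numerator separately.

**Lemma 5.1**

*(a) Let $\mathcal P(G)>0$, and suppose that $I(q,p)<\infty$ and $I(\Lambda,p)\le c$ for all $p\in G$. Then almost surely $\liminf n^{-1}\log W_n(G)\ge-c$.*

*(b) Let $h\in\mathcal H\cap L^1(q)$, and let $B_n\subset\Omega\times E^n$ be measurable. Then almost surely*
$$\limsup\frac1n\log W_n(B_n)\le-\int h\,dq+\limsup\frac1n\log\mathbb E\big[e^{\Sigma_nh}1_{B_n}\big].$$

**Proof:** (a) Let $\epsilon>0$. By (4) and Fubini's theorem, almost surely $e^{n(c+\epsilon)}\ell_n(p,Y)/\ell_n(q,Y)\to\infty$ for $\mathcal P$-almost every $p\in G$. Fatou's lemma then gives $e^{n(c+\epsilon)}W_n(G)\to\infty$.

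(b) Since $h$ is additive, the factor $e^{\Sigma_nh}$ can be moved inside a conditional expectation given $\mathcal F_n$. So, under the law of the data, $e^{\Sigma_nh(Y)}W_n(B_n)$ has expectation at most $\mathbb E[e^{\Sigma_nh}1_{B_n}]$. Now apply (8) and the strong law for $\Sigma_nh(Y)$. ∎

**Theorem 5.2 (Posterior Convergence)** *Assume A1 and A2. Almost surely, for every Borel set $C\subset\Omega$ and every relatively open $G\subset\Omega$,*
$$\limsup\frac1n\log\mathcal P^n(C)\le I(\Lambda,\Omega)-I(\Lambda,C),$$
$$\liminf\frac1n\log\mathcal P^n(G)\ge I(\Lambda,\Omega)-I(\Lambda,G).$$
*In particular, $\mathcal P^n(N)\to1$ exponentially fast for every open neighborhood $N$ of the set of minimizers of $I(\Lambda,\cdot)$ on $\Omega$.*

**Proof:** Let $p\in\Omega$ and $\epsilon>0$. Choose $t\in(0,1)$ with $(1-t)I(\Lambda,p)<\epsilon$. By A2 and Lemma 4.2, there is an open neighborhood $U$ of $p$ on which
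$$\rho_t(p',p)<\epsilon\quad\text{and}\quad|I(\Lambda,p')-I(\Lambda,p)|<\epsilon.$$
Lemma 5.1(b) with $h=th_p$, together with (9), gives almost surely
$$\limsup\frac1n\log W_n(U)\le-I(\Lambda,p)+2\epsilon.$$
For each rational $\epsilon>0$, cover $\Omega$ by finitely many such sets $U$. Only countably many null sets arise. Summing over those sets of the cover that meet $C$, and then letting $\epsilon\to0$, we obtain
$$\limsup\frac1n\log W_n(C)\le-I(\Lambda,C)$$
simultaneously for all $C$.

Next apply Lemma 5.1(a) to the nonempty members of a countable base of $\Omega$, each of which has positive prior mass. With Lemma 4.2 this gives
$$\liminf\frac1n\log W_n(G)\ge-I(\Lambda,G)$$
simultaneously for all open $G$. Taking $C=G=\Omega$ shows that $n^{-1}\log W_n(\Omega)\to-I(\Lambda,\Omega)$, and both inequalities follow from (10). The last assertion holds because $\Omega-N$ is compact and $I(\Lambda,\cdot)$ is continuous. ∎

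We turn to the decision maker's beliefs about the sample itself.

**Theorem 5.3 (Convergence of the Empirical Distribution)** *Assume A1 and A2, and suppose that $p^*=\arg\min_{p\in\Omega}I(\Lambda,p)$ is unique. Put $\nu^*=\nu(p^*)$. For every bounded measurable $f$ and every $\epsilon>0$, almost surely*
$$\limsup\frac1n\log\Pr\Big(\Big|\int f\,dV^n-\int f\,d\nu^*\Big|>\epsilon\ \Big|\ T_n\Big)<0.$$

**Proof:** Let $A_n\subset E^n$ be the event in question, and write $I^*=I(\Lambda,\Omega)$. By Hoeffding's inequality, $(\nu^*)^{\otimes n}(A_n)\le2e^{-cn}$ for some $c>0$. Choose $t\in(0,1)$ so that $\delta=tc-(1-t)I^*>0$. Choose an open neighborhood $U$ of $p^*$ on which $\rho_t(p,p^*)<\delta/2$. Lemma 5.1(b) with $h=th_{p^*}$, together with (9), gives
$$\limsup\frac1n\log W_n(U\times A_n)\le-tI^*-tc+\delta/2=-I^*-\delta/2.$$
Since $n^{-1}\log W_n(\Omega)\to-I^*$, the probability $\Pr(U\times A_n\mid T_n)$ decays exponentially. So does $\mathcal P^n(\Omega-U)$, by Theorem 5.2. ∎

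The two limits answer different questions. Given $T_n$, the variables $X_1,\ldots,X_n$ are exchangeable. Theorem 5.3 therefore yields, for bounded measurable $f_1,\ldots,f_k$,
$$\mathbb E\big[f_1(X_1)\cdots f_k(X_k)\mid T_n\big]\longrightarrow\prod_{i=1}^k\int f_i\,d\nu^*\quad\text{almost surely.}$$
Members of the summarized sample thus look like independent draws from $\nu^*$. The conditional law of a new observation $X_{n+1}$, on the other hand, tends to $p^*$ by Theorem 5.2. Both limits depend on the prior only through its support.

For large nonparametric models, A1 and A2 may fail and there may be no closest point. If the model is convex, the relation between $V^n$ and $P$ is still determined.

**Theorem 5.4 (Convex Models)** *Let $\Omega$ and $h^*$ be as in Lemma 4.3. Suppose that, for every $\delta>0$, the prior gives positive mass to $\{p\in\Omega:I(\Lambda,p)<I(\Lambda,\Omega)+\delta\}$. For every measurable $f$ with $|f|\le1$ and every $0<\epsilon<1$, almost surely*
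$$\limsup\frac1n\log\Pr\Big(\Big|\int f\,dV^n-\int fe^{h^*}dP\Big|>\epsilon\ \Big|\ T_n\Big)\le-\frac{\epsilon^2}{8}.$$

**Proof:** The sets in the hypothesis are Borel, because $I(\Lambda,p)=\inf_nD_n/n$ and each $D_n$ is lower semicontinuous in $p$. Let $B_n$ be the event in question, and let $B_n(p)$ be its section at $p$. Put $c_p=\int e^{h^*}dp\in(0,1]$ and $\tilde p=e^{h^*}p/c_p$. Then
$$\int_{B_n(p)}e^{\Sigma_nh^*}dp^{\otimes n}=c_p^{\,n}\,\tilde p^{\otimes n}(B_n(p)).$$
If $c_p\le1-\epsilon/2$, this is at most $e^{-n\epsilon/2}$. Otherwise $|\int f\,dV^n-\int f\,d\tilde p|>\epsilon/2$ on $B_n(p)$, and Hoeffding's inequality bounds it by $2e^{-n\epsilon^2/8}$. Hence Lemma 5.1(b) gives
$$\limsup\frac1n\log W_n(B_n)\le-I(\Lambda,\Omega)-\epsilon^2/8.$$
By Lemma 5.1(a), $\liminf n^{-1}\log W_n(\Omega)\ge-I(\Lambda,\Omega)$. Now use (10). ∎

When $P$ is known, we can describe the whole conditional law of a sample average on the exponential scale.

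**Theorem 5.5 (Correspondence Principle)** *Let $\Omega=\{p\}$ with $I(q,p)<\infty$, and let $f:E\to R^k$ be bounded and measurable. Almost surely, the conditional laws of $\int f\,dV^n$ given $T_n$ satisfy the large deviation principle with speed $n$. The rate function is the lower semicontinuous hull $\bar J$ of*
$$J(y)=\inf\Big\{I(v,p)-I(\Lambda,p):\ v\in\Lambda,\ \int f\,dv=y\Big\},$$
*and it vanishes only at $y=\int f\,d\nu(p)$.*

**Proof:** For $\theta\in R^k$ put $M(\theta)=\int e^{\theta\cdot f}dp$ and $p_\theta=e^{\theta\cdot f}p/M(\theta)$. Then $p_\theta\in S$, $I(q,p_\theta)<\infty$, and
$$\mathbb E\big[e^{n\theta\cdot\int f\,dV^n}\mid T_n\big]=M(\theta)^n\,\ell_n(p_\theta,Y)/\ell_n(p,Y).$$
By (4), $n^{-1}$ times the logarithm of this quantity converges almost surely to
$$\Phi(\theta)=\log M(\theta)-I(\Lambda,p_\theta)+I(\Lambda,p)=\sup_y\{\theta\cdot y-J(y)\}.$$
The second equality uses $I(v,p_\theta)=I(v,p)-\theta\cdot\int f\,dv+\log M(\theta)$. These functions of $\theta$ have a common Lipschitz constant, so one null set serves for all $\theta$.

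The function $J$ is convex and proper, so the conjugate of $\Phi$ is $\bar J$. Let $y$ be a subgradient of $\Phi$ at $\theta$, so that $\theta\cdot y-\bar J(y)=\Phi(\theta)$. Then there are $v_j\in\Lambda$ with $\int f\,dv_j\to y$ and $I(v_j,p_\theta)\to I(\Lambda,p_\theta)$. By Lemma 4.1, $y=\int f\,d\nu(p_\theta)$. The subgradient is thus unique, and $\Phi$ is finite and differentiable everywhere. Under these conditions the Gärtner–Ellis theorem (Dembo and Zeitouni [1998, Theorem 2.3.6]) gives the large deviation principle with the conjugate of $\Phi$ as rate function. Its zeros are the subgradients of $\Phi$ at $0$. ∎

## 6 Discussion and Conclusion

These results explain why expectation constraints arise. A decision maker who conditions on a running summary behaves, to exponential order, as if told the averages of the additive functions and nothing more. To find the limit one has only to solve a functional equation for $\mathcal H$. No asymptotic analysis of the law of $T_n$ is needed.

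For example, let $T_n=\sum_{i\le n}\varphi(x_i)$, where $\varphi:E\to R^d$ has a finite mean $a$ under $q$. Suppose that, for some $n$, the law of $T_n$ under $q$ has a nonzero absolutely continuous part. By Appendix II(a), $h_p$ is then an affine function of $\varphi$. So for every $p\in S$ with $I(q,p)<\infty$,
$$I(\Lambda,p)=\max_\theta\Big\{\theta\cdot a-\log\int e^{\theta\cdot\varphi}dp\Big\},\qquad \nu(p)\propto e^{\theta^*\cdot\varphi}p,\tag{11}$$
where $\theta^*$ attains the maximum. This is the classical exponential form, obtained without bounded densities or exponential moments. It includes heavy-tailed cases in which $\nu(p)$ does not have mean $a$.

Formula (11) also holds for the ordinary sum when $p$ is the Cantor distribution and $I(q,p)<\infty$ (Appendix II(b)). Every convolution power of this $p$ is singular and continuous, so neither the lattice nor the density form of the local limit theorem applies.

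A single number can also impose infinitely many constraints. Let $\mu$ charge every positive integer, and let $T_n$ be the product of the observations. An additive function satisfies $h(x)+h(y)=h(xy)+h(1)$. Hence $d\nu(p)/dp$ is a constant times a completely multiplicative function, with one parameter for each prime.

None of the three basic hypotheses can simply be dropped.

1. *Symmetry.* Let $T_n$ record the observations whose indices lie in a fixed set of lower density $0$ and upper density $1$. This satisfies S2. If $q\ne p$, the conditional law of $V^n$ concentrates near $p$ along one subsequence and near $q$ along another.
2. *Updating.* Let $E=\{0,1\}$, $p=(\frac12,\frac12)$, $q=(\frac14,\frac34)$, and $T_n=|2\sum x_i-n|$. This satisfies S1. The conditional law of $V^n$ tends to an equal mixture of the points $(\frac14,\frac34)$ and $(\frac34,\frac14)$.
3. *Finite relative entropy.* Let $p$ be standard normal, $q$ standard Cauchy, and $T_n$ the sum. The conditional law of $X_1$ is normal with mean $T_n/n$. This mean has a Cauchy law for every $n$, so there is no deterministic limit.

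Our convergence theorems concern almost every data sequence, and not every possible value of the summary. They give no rate for the $o(n)$ term in Theorem 3.3. Nor do they assert that the conditional law of $X_1$ converges in total variation, which is false when $T_n=V^n$ and $\mu$ has no atoms. Where local limit theorems apply, they remain the source of such finer statements.

## Appendix I

**Standard Facts about Relative Entropy:**

For (a)–(e) see Gray [2011] and Dembo and Zeitouni [1998].

(a) $I$ is jointly convex and lower semicontinuous in total variation. It does not increase when one Markov kernel is applied to both arguments (data processing). It satisfies Pinsker's inequality $\|v-p\|_1^2\le2I(v,p)$.

(b) Let $I(R,Q)<\infty$, and let $\mathcal G$ be a sub-$\sigma$-field. Let $dR'/dQ$ be the $Q$-conditional expectation of $dR/dQ$ given $\mathcal G$. Then the chain rule
$$I(R,Q)=I(R,R')+I(R|_{\mathcal G},Q|_{\mathcal G})$$
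holds. The term $I(R,R')$ tends to $0$ along any increasing sequence of sub-$\sigma$-fields that generates the whole $\sigma$-field.

(c) If $R$ has marginals $R_1,\ldots,R_j$, then $I(R,Q_1\otimes\cdots\otimes Q_j)\ge\sum_iI(R_i,Q_i)$. Equality holds when $R$ is the product of its marginals.

(d) If $I(v,p)<\infty$ and $\int e^hdp<\infty$, then $h^+\in L^1(v)$ and
$$\int h\,dv\le I(v,p)+\int e^hdp-1.$$
This follows by integrating Young's inequality $gh\le g\log g-g+e^h$ with $g=dv/dp$.

(e) Let $w$ be the frequency vector of a string $y$ of length $n$ on $m$ letters. If $N(w)$ strings have this frequency vector, then $N(w)\,w^{\otimes n}(y)\ge(n+1)^{-m}$.

(f) (Topsøe [1979]; see also Csiszár [1984].) Let $\Gamma$ be a convex set of probability measures with $I(\Gamma,p)<\infty$. There is a unique probability measure $\nu$, not necessarily in $\Gamma$, such that
$$I(r,p)\ge I(r,\nu)+I(\Gamma,p)\quad\text{for all }r\in\Gamma.$$

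## Appendix II

**The Additive Functions of a Sum:**

**(a)** *Let $T_n=\sum_{i\le n}\varphi(x_i)$ with $\varphi:E\to R^d$ measurable. Suppose that, for some $n$, the law of $T_n$ under $q^{\otimes n}$ has a nonzero absolutely continuous part. If $h\in\mathcal H$ is finite $q$-a.e., then $h=\theta\cdot\varphi+c$ $\mu$-a.e. for some $\theta\in R^d$ and $c\in R$.*

This is an almost-everywhere Cauchy equation of the kind studied by Diaconis and Freedman [1990].

**Proof:** Additivity with $n=1$ makes $h$ a function of $\varphi$. Passing to image measures, we may take $E=R^d$ and $\varphi(x)=x$. There are Borel functions $g_n$ with $\Sigma_nh(x)=g_n(x_1+\cdots+x_n)$ a.e. Hence
$$g_{n+l}(s+t)=g_n(s)+g_l(t)\quad\text{for }\mu^{*n}\otimes\mu^{*l}\text{-a.e. }(s,t).\tag{12}$$

The convolution of a bounded integrable function with itself is continuous. So some $q^{*k}$ dominates a positive multiple of Lebesgue measure on an open ball $B$. It follows that $g_k$ is finite Lebesgue-a.e. on $B$. It also follows that Lebesgue measure on $jB=B+\cdots+B$ is absolutely continuous with respect to $\mu^{*jk}$.

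For each small $u$, (12) gives
$$g_k(s+u)+g_k(t)=g_k(s)+g_k(t+u)$$
for Lebesgue-a.e. $s,t\in B\cap(B-u)$. Thus $g_k(s+u)-g_k(s)$ is a.e. equal to a constant $\alpha(u)$ on that set. Near $0$ we have $\alpha(u+u')=\alpha(u)+\alpha(u')$. Also $\alpha(u)\to0$ as $u\to0$, since translation is continuous in measure. Hence $\alpha(u)=\theta\cdot u$ near $0$. The function $g_k(s)-\theta\cdot s$ is then a.e. invariant under each small translation, so it is a.e. constant on $B$.

After subtracting an affine function from $h$, we may assume that $g_k=0$ a.e. on $B$. By (12), $g_{jk}=0$ Lebesgue-a.e. on $jB$ for every $j$. By (12) and Fubini's theorem, for $\mu^{*k}$-a.e. $s$ and every $j$,
$$g_{(j+1)k}(u+s)=g_k(s)\quad\text{for Lebesgue-a.e. }u\in jB.$$
For large $j$, the open balls $jB+s$ and $(j+1)B$ intersect. Therefore $g_k(s)=0$. Thus $\Sigma_kh=0$ a.e., which forces $h=0$ $\mu$-a.e. ∎

**(b)** *Let $\mu$ be the law of $\sum_{j\ge1}2\varepsilon_j3^{-j}$, where the $\varepsilon_j$ are independent fair digits in $\{0,1\}$, and let $T_n$ be the sum. If $h\in\mathcal H$ and $\int e^hd\mu=1$, then $h$ is affine $\mu$-a.e.*

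**Proof:** Put $\nu=e^h\mu$. The density of $\nu^{\otimes n}$ is a function of the sum. So $\nu^{\otimes n}$ is invariant under every transformation of the digits that preserves both $\mu^{\otimes n}$ and the sum.

First exchange the $j$th digits of two observations. Invariance shows that, under $\nu$, the digit $\varepsilon_j$ is independent of the collection of all other digits. Hence the digits are mutually independent. Put $a_j=\nu(\varepsilon_j=1)$. Since $\nu\ll\mu$, we have $a_j\to\frac12$.

Next take three observations, and consider the $j$th digit of the first together with the $(j+1)$st digits of all three. Exchanging the patterns $(1;0,0,0)$ and $(0;1,1,1)$ preserves $\mu^{\otimes3}$ and the sum. Therefore
$$a_j(1-a_{j+1})^3=(1-a_j)\,a_{j+1}^3.$$
By downward induction from large $j$, every $a_j$ lies in $(0,1)$. The displayed relation then gives $\log(a_j/(1-a_j))=2\theta\,3^{-j}$ for a single real $\theta$. This says that $\nu$ is proportional to $e^{\theta x}\mu$. ∎
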